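# Cross-Validation Error, Instability, and Voting When the Testing Inputs Are New

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends a general theory of cross-validation error to testing examples whose inputs need not occur in the training set. Turney showed that, when the two sets have the same inputs, the expected cross-validation error $c$ is at most the training error $t$ plus the instability $s$. With new inputs this inequality is false. It is proven here that, for every distribution and every learner whose models come from a class of VC dimension $d$,

$$c\le t+\frac s2+O\Big(\frac dn\log\Big(e+\frac{nt}{d}\Big)\Big).$$

In general, neither the coefficient $1/2$ nor the order of the last term can be improved.

The theory is then applied to voting. If the learner is run on subsamples and its models vote with a suitable threshold, the coefficient of instability can be made arbitrarily small, at a price that is determined up to a constant factor. In particular, the error of the vote is at most $t+O(\sqrt{td/n}+d/n)$, however unstable the learner is. A version of these bounds holds with high probability, with the threshold chosen from the data.

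## 1 Introduction

The subject of this paper is supervised learning of a boolean attribute. A learner builds a model from $n$ training examples, and the model is scored on $n$ testing examples. The fraction of testing examples that it misclassifies is its *cross-validation error*. The *instability* of the learner is the rate at which two models, built from independent training sets, disagree on the testing inputs.

The main theorem of Turney (2002, Theorem 2) relates the expectations of these quantities to the expected training error:

$$c\le t+s. \tag{1}$$

It assumes that the training and testing sets have identical inputs, so that only the noise in the outputs differs. Turney identifies this assumption as the weak point of the theory and asks for an extension that covers interpolation and extrapolation. This paper gives such an extension and shows that it is optimal.

Section 2 introduces the *error profile* of a learner, which records how much error the learner makes on its hardest examples. The profile is bounded in terms of training error and instability. All later upper bounds come from this one.

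Section 3 treats a single model. It proves the inequality in the abstract, with no assumption on the target concept or the noise. It also shows that (1) fails with new inputs, and that the coefficient $1/2$ cannot be lowered.

Section 4 treats voting among models built from subsamples. For a suitable threshold and every $0<\lambda\le1$, the expected error of the vote is at most

$$t+\lambda s+O\Big(\frac d{\lambda n}\log\Big(e+\frac{\lambda^2nt}{d}\Big)\Big).$$

A matching lower bound holds for every way of combining the models.

Section 5 gives a procedure that runs the learner $n$ times, chooses the threshold from the data, and has a high-probability guarantee. If the learner minimizes training error, the vote attains the optimal rate of agnostic learning. Section 6 compares the results with earlier work, and Section 7 lists open questions.

## 2 Cross-Validation Error

This section defines the quantities of interest and proves the basic bound. The letter $C$ denotes an absolute constant whose value may change from line to line. Logarithms are natural, and $\mu(g)$ is the integral of $g$ with respect to $\mu$.

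### 2.1 Accuracy and Stability

An example is a pair $z=(x,y)$, with an input $x$ and an output $y\in\{0,1\}$. The assumptions are as follows:

1. The training examples $Z_1,\dots,Z_n$ and testing examples $Z'_1,\dots,Z'_n$ are all independent. For each $i$, the examples $Z_i=(X_i,Y_i)$ and $Z'_i=(X'_i,Y'_i)$ have the same distribution $P_i$.
2. The learner, which may be randomized, returns a model $h$ from a class $H$ of VC dimension at most $d$, where $d\ge1$. The usual measurability conditions hold.

Turney's design is the case in which each $P_i$ is concentrated on one input. The case $P_1=\dots=P_n=P$ will be called *random sampling*. When the inputs consist of $r$ boolean attributes, every learner satisfies the second assumption with $d=2^r$.

Let $h'$ be the model from an independent run on an independent copy of the training set. Define

$$c=\frac1n\sum_i\Pr(h(X'_i)\ne Y'_i),\qquad t=\frac1n\sum_i\Pr(h(X_i)\ne Y_i),$$

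$$s=\frac1n\sum_i\Pr(h(X'_i)\ne h'(X'_i)).$$

In Turney's design these are his three expected errors, divided by $n$.

Let $\mu=\frac1n\sum_iP_i$. For a fixed example, let $q(x,y)=\Pr(h(x)\ne y)$. Then

$$c=\mu(q),\qquad s=2\mu\big(q(1-q)\big). \tag{2}$$

The remainder terms will be written with the function

$$R(\lambda,u)=\frac d{\lambda n}\log\Big(e+\frac{\lambda^2nu}{d}\Big),\qquad 0<\lambda\le1,\quad u\ge0. \tag{3}$$

It is increasing and concave in $u$.

### 2.2 The Error Profile

Let $q$ be a function from a probability space $(\Omega,\mu)$ to $[0,1]$. A *weight* is a function $w:\Omega\to[0,1]$. The *profile* of $q$ is

$$\Psi(u)=\max_{w:\ \mu(w)\le u}\mu(qw)=\min_{0\le a\le1}\big[au+\mu\big((q-a)_+\big)\big]. \tag{4}$$

The second equality is the familiar formula for conditional value at risk (Rockafellar & Uryasev, 2000). To check it, note that $qw\le aw+(q-a)_+$. Equality is attained by placing weight $\min(u,1)$ on the largest values of $q$. This optimal weight is 1 above some level $a$, constant on $\{q=a\}$, and 0 below. In particular, it is a function of $q$, and $\Psi$ depends only on the distribution of $q$.

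The first lemma is a standard consequence of chaining.

**Lemma 1:** Let $\mathcal A$ be a family of subsets of an $m$-element set, with VC dimension at most $d$. Let the $\epsilon_i$ be independent uniform signs. For $0<\eta\le1$,

$$E\max_{A\in\mathcal A}\sum_{i\in A}\epsilon_i\le C\sqrt{dm},\qquad E\max_{A\in\mathcal A}\Big(\sum_{i\in A}\epsilon_i-\eta|A|\Big)\le \frac{Cd}{\eta}\log\Big(e+\frac{\eta^2m}{d}\Big). \tag{5}$$

*Proof:* Let $M_k$ be the maximum of $\sum_{i\in A}\epsilon_i$ over $A\in\mathcal A\cup\{\emptyset\}$ with $|A|\le k$. For $0<j\le m$, the family can be covered by $e(d+1)(2em/j)^d$ Hamming balls of radius $j$ (Haussler, 1995). Dudley's entropy integral and concentration for convex Lipschitz functions (Boucheron *et al.*, 2013) give

$$EM_k\le C\sqrt{kd\log(e+m/k)},\qquad \Pr(M_k\ge EM_k+x)\le e^{-x^2/(8k)}.$$

Taking $k=m$ proves the first claim.

Let $k_0=C_1d\eta^{-2}\log(e+\eta^2m/d)$. If the constant $C_1\ge1$ is large enough, then $EM_{2k}\le\eta k/2$ for all $k\ge k_0$. Sets of size at most $k_0$ therefore contribute at most $\eta k_0/2$ to the second expectation. For $k=2^jk_0$, sets with $k<|A|\le2k$ contribute at most

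$$E(M_{2k}-\eta k)_+\le\int_{\eta k/2}^\infty e^{-x^2/(16k)}\,dx\le\frac{16}{\eta}e^{-\eta^2k/64}.$$

Since $\eta^2k\ge2^j$, these terms sum to at most $C/\eta$. $\square$

The next lemma bounds the profile. It is stated abstractly because it will be used both for independent examples and for subsamples of a fixed data set.

**Lemma 2:** Let $U_1,U'_1,\dots,U_n,U'_n$ be random elements of $\Omega$ whose joint distribution is unchanged when any $U_i$ is swapped with $U'_i$. Let $\mu$ be the average of the distributions of the $U_i$. Let $B$ be a random member of a fixed family of subsets of $\Omega$ with VC dimension at most $d$. Suppose that $q:\Omega\to[0,1]$ and $t$ satisfy

$$\frac1n\sum_i\Pr(U'_i\in B\cap L)=\mu(q1_L)\ \text{ for all }L\subseteq\Omega,\qquad \frac1n\sum_i\Pr(U_i\in B)=t.$$

Then, for every weight $w$ and every $0<\lambda\le1$,

$$\mu(qw)\le t+2\lambda\,\mu\big(q(1-q)w\big)+CR(\lambda,\mu(w)), \tag{6}$$

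$$\mu(qw)\le 2t+CR(1,\mu(w)), \tag{7}$$

$$\mu(qw)\le t+C\sqrt{\mu(w)d/n}. \tag{8}$$

*Proof:* It suffices to treat $w=1_L$. The general case follows from $w=\int_0^11\{w>r\}\,dr$ and Jensen's inequality.

For a set $A$, let $N(A)$ and $N'(A)$ count the indices with $U_i\in A\cap L$ and $U'_i\in A\cap L$, respectively. For any family of VC dimension at most $d$,

$$\frac1nE\sup_A\big[N'(A)-N(A)-\eta(N'(A)+N(A))\big]\le CR(\eta,\mu(L)). \tag{9}$$

To see this, swap each pair according to a random sign. The supremum is then at most the sum of two suprema of the second form in (5), one over the $U_i$ in $L$ and one over the $U'_i$ in $L$. Each collection has expected size $n\mu(L)$, so Lemma 1 and Jensen's inequality give (9). The same bound holds with $N$ and $N'$ exchanged.

Put $a=EN'(B)/n=\mu(q1_L)$ and $b=EN(B)/n\le t$. The argument just given, with $\eta=0$ and the first part of (5), proves (8).

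By (9), $a-b\le\eta(a+b)+CR(\eta,\mu(L))$. Whether or not $b\le a$, it follows that

$$a-b\le2\eta\,\mu(q1_L)+CR(\eta,\mu(L)). \tag{10}$$

The choice $\eta=1/4$ proves (7).

Now apply the exchanged form of (9) to the complement of $B$. With $a'=\mu(L)-a$, this gives $a-b\le\eta(2a'+a-b)+CR(\eta,\mu(L))$. Thus, for $\eta\le1/2$,

$$a-b\le4\eta\,\mu\big((1-q)1_L\big)+CR(\eta,\mu(L)). \tag{11}$$

Use (10) on $L\cap\{q\le1/2\}$ and (11) on $L\cap\{q>1/2\}$, with $\eta=\lambda/4$. The two values of $b$ sum to at most $t$. Also $\min(q,1-q)\le2q(1-q)$ and $R(\lambda/4,u)\le4R(\lambda,u)$. Adding the two inequalities proves (6). $\square$

## 3 Single Model

The error sets $\{(x,y):h(x)\ne y\}$ of the models in $H$ form a family of VC dimension at most $d$. Lemma 2 therefore applies with $U_i=Z_i$, $U'_i=Z'_i$, and $B$ the error set of the learned model.

The next theorem is the extension of (1).

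**Theorem 1:** Under the assumptions of Section 2.1,

$$c\le t+\frac s2+C\,\frac dn\log\Big(e+\frac{nt}{d}\Big). \tag{12}$$

*Proof:* By (2), $c-s/2=\mu(q^2)$. Put $\varepsilon=d/n$ and $u_0=(t+\varepsilon)^2/\varepsilon$. Let $w$ be the optimal weight in (4) for $u_0$. Inequality (6), with $\lambda=1/2$, gives

$$\mu(q^2w)\le t+CR(1/2,u_0)\le t+C\varepsilon\log(e+t/\varepsilon). \tag{13}$$

Let $q^*$ be the decreasing rearrangement of $q$ on $(0,1]$, extended by zero beyond 1. Then $\Psi(u)=\int_0^uq^*$, and (7) gives

$$u\,q^*(u)\le\Psi(u)\le2t+C\varepsilon\log(e+u/\varepsilon).$$

Since $u_0\ge\varepsilon$ and $u_0\ge t^2/\varepsilon$,

$$\mu\big(q^2(1-w)\big)=\int_{u_0}^\infty q^*(u)^2\,du\le\frac{8t^2}{u_0}+C\varepsilon\int_1^\infty\frac{\log^2(e+x)}{x^2}\,dx\le C\varepsilon. \tag{14}$$

Adding (13) and (14) completes the proof. $\square$

The next theorem shows that a remainder is needed, even with Turney's coefficient 1, and that (12) is false for every coefficient below $1/2$. [1] The logarithm in (12) is shown to be necessary in Section 4.2.

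The lower bounds use the negative association of multinomial counts (Joag-Dev & Proschan, 1983). The probability that several counts are all at least given values is at most the product of the individual probabilities. The same is true when the counts are all required to be at most given values.

**Theorem 2:** Under random sampling:

(a) If $d\le2n$, there are a distribution and a learner with $t=0$ and $c\ge s+3d/(32n)$.

(b) If $n\ge3d$, there are a distribution and a learner with $t=0$ such that, for every $0\le\lambda<1/2$,

$$c\ge\lambda s+(1-2\lambda)\frac{d\log(n/d)}{16n}.$$

*Proof:* (a) Give each unit vector of $\{0,1\}^d$ probability $1/(4n)$ and output 1. Give the origin the remaining probability and output 0. The learner predicts 1 exactly on the unit vectors that it has seen. (This is the single nearest neighbor rule whenever the origin is in the training set.) On each unit vector, $q=(1-1/(4n))^n\ge3/4$. Therefore

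$$c-s=\frac d{4n}\,q(2q-1)\ge\frac{3d}{32n}.$$

(b) This is the classical example of a poor consistent learner (see Auer & Ortner, 2007). Let $x=n/d$ and $G=\lceil4x/\log x\rceil$. Take $d$ groups of $G$ inputs, all equally likely and all with output 0. In each group the learner predicts 1 on one unseen input, if there is one. It predicts 0 elsewhere. These models have VC dimension at most $d$, and $t=0$.

An input is unseen with probability at least $e^{-2n/(dG)}\ge x^{-1/2}$. A group thus contains an unseen input with probability at least $1-e^{-G/\sqrt x}\ge1/2$. Hence $c\ge1/(2G)\ge(\log x)/(16x)$. Finally, $s\le2c$ by (2). $\square$

## 4 Voting

Theorem 2(b) is a limitation of a single model. This section shows that voting removes it. Random sampling is assumed from now on.

A *subsample* of a data set is a uniformly random ordered list of $n$ of its examples, drawn without replacement. Let $v_N(x)$ be the probability that the learner, trained on a subsample of $Z_1,\dots,Z_N$, predicts 1 at $x$. The vote with threshold $\theta\in[0,1]$ predicts 1 when $v_N(x)>\theta$.

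Fix the data $Z_1,\dots,Z_N$, where $N\ge2n$. Let $q_{N,i}$ be the probability that the learner misclassifies $Z_i$ when it is trained on a subsample of the other $N-1$ examples. Let $t_N$ be its mean training error on a subsample of all $N$ examples. Define

$$s_N=\frac2N\sum_{i=1}^Nq_{N,i}(1-q_{N,i}),$$

and let $\hat\nu_N$ be the empirical distribution of $q_{N,1},\dots,q_{N,N}$.

When the data are random, the $q_{N,i}$ are exchangeable in $i$, and $q_{N,N}=|v_{N-1}(X_N)-Y_N|$. A subsample is distributed as a training set, so $Ev_{N-1}(x)=\Pr(h(x)=1)$. Since $v(1-v)$ is concave,

$$Et_N=t,\qquad Es_N\le s. \tag{15}$$

For fixed data, apply Lemma 2 with $\Omega=\{1,\dots,N\}$. Let $(U_1,\dots,U_n,U'_1,\dots,U'_n)$ be a uniformly random list of $2n$ distinct indices. Let $B$ be the set of indices misclassified by the model trained on the first $n$ of them. Given $U'_j=i$, the training list is a subsample of the examples other than $Z_i$. The hypotheses of the lemma thus hold with $q(i)=q_{N,i}$ and training error $t_N$.

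Now consider any mixture of distributions $\hat\nu_N$, over values of $N$ or over data sets. Let $t'$ and $s'$ be the corresponding averages of $t_N$ and $s_N$. Apply (6) and (8) to each component, using the optimal weight for the mixture, and then use Jensen's inequality. The profile of the mixture satisfies, for every $0<\lambda\le1$,

$$\Psi(u)\le t'+\min\Big\{\lambda s'+CR(\lambda,u),\ C\sqrt{ud/n}\Big\}. \tag{16}$$

### 4.1 Best Threshold

The error of a single model is $\Psi(1)$. The next lemma shows that the error of the best threshold is governed by the profile at a much smaller argument, comparable to the error itself. The bound has leading constant 1.

**Lemma 3:** Let $(V,Y)$ be a random element of $[0,1]\times\{0,1\}$, and let $\Psi$ be the profile of $q=|V-Y|$. Let $f(\theta)=\Pr(1\{V>\theta\}\ne Y)$. For every $u>0$,

$$\int_0^1\min\{f(\theta),u\}\,d\theta\le\Psi(2u). \tag{17}$$

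In particular, if $\Psi(2u)<u$, then some threshold has $f(\theta)\le\Psi(2u)$.

*Proof:* For $y=0,1$, let $w_y$ be the weight supported on $\{Y=y\}$ that places mass $\min\{u,\Pr(Y=y)\}$ on the largest values of $q$ there. The errors at threshold $\theta$ form two events,

$$F_0(\theta)=\{Y=0,\ q>\theta\},\qquad F_1(\theta)=\{Y=1,\ q\ge1-\theta\}.$$

Each is an upper level set of $q$ within its class. So either $w_y=1$ throughout $F_y(\theta)$, or $F_y(\theta)$ contains the support of $w_y$. In both cases,

$$E\big[w_y1_{F_y(\theta)}\big]=\min\{\Pr(F_y(\theta)),u\}. \tag{18}$$

The sum of (18) over $y$ is at least $\min\{f(\theta),u\}$. For each outcome $(V,Y)$, the set of thresholds that make an error has length $q$. Integration over $\theta$ therefore bounds the left side of (17) by $E[q(w_0+w_1)]$. The function $w_0+w_1$ is a weight of mass at most $2u$. $\square$

The next theorem is the main result on voting.

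**Theorem 3:** Let $c_\theta$ be the expected cross-validation error of the vote $1\{v_{2n-1}>\theta\}$. For every distribution and every learner, there is a threshold $\theta$ such that

$$c_\theta\le t+\lambda s+C\,\frac d{\lambda n}\log\Big(e+\frac{\lambda^2nt}{d}\Big)\qquad\text{for all }0<\lambda\le1, \tag{19}$$

$$c_\theta\le t+C\sqrt{td/n}+Cd/n. \tag{20}$$

*Proof:* Take $V=v_{2n-1}(X_{2n})$ and $Y=Y_{2n}$ in Lemma 3, so that $f(\theta)=c_\theta$. By exchangeability, the distribution of $|V-Y|$ is $E\hat\nu_{2n}$. By (15), its profile satisfies (16) with $t$ and $s$ in place of $t'$ and $s'$.

Let $u=C_0(t+d/n)$. For a large enough constant $C_0$, the second bound in (16) gives $\Psi(2u)<u$. Some threshold therefore has $c_\theta\le\Psi(2u)$. Since $\lambda\le1$, we have $R(\lambda,2u)\le CR(\lambda,t)$. The two bounds in (16) now give (19) and (20). $\square$

When $0<s\le t$, we may take $\lambda^2=\min\{1,\ d\log(et/s)/(ns)\}$ in (19). The result is

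$$c_\theta\le t+C\sqrt{\frac{sd}{n}\log\frac{et}{s}}+C\,\frac dn\log\Big(e+\frac{nt}d\Big). \tag{21}$$

Thus the square-root term of (20) shrinks as the learner becomes more stable.

The freedom to choose the threshold is essential. Suppose there are three equally likely inputs, all with output 1, and the learner predicts 1 on just one of them, chosen at random. Then $d=1$ and $t=2/3$, but the majority vote is always wrong.

### 4.2 Worst Case

The next theorem shows that the remainder in (19) has the right order once $\lambda^2nt/d$ is large. With $\lambda=1$, it does the same for (12). The bound applies to every classifier, so no other way of combining the models can avoid it.

**Theorem 4:** There is an absolute constant $x_0$ with the following property. Let $0<\lambda\le1$, $0<\tau\le1/2$, and $x=\lambda^2n\tau/d\ge x_0$. Then there are a distribution and a learner with $t\le\tau$ such that every classifier has error probability at least

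$$t+\lambda s+\frac{d\log x}{800\,\lambda n}.$$

*Proof:* Take $x_0=e^{800}$. Let $G=\lceil\sqrt x\rceil$ and $m=\lfloor(\log x)/(400\lambda^2)\rfloor$. Then

$$\lambda^2m\ge\frac{\log x}{800}\ge1,\qquad G\ge e^{200\lambda^2m},\qquad c_0:=\frac{dGm}n\le\tau.$$

Take $d$ groups of $G$ inputs. Each input has probability $2m/n$, and its output is a fair coin. One further input has the remaining probability and output 0. Every classifier has error probability at least $c_0$.

In each group, the learner predicts 1 on an input that has the most training examples with output 1, breaking ties in a fixed order. It predicts 0 elsewhere. These models have VC dimension at most $d$. Any two differ on at most $2d$ inputs, so $s\le4dm/n$.

Let $K_1,\dots,K_G$ be the counts of output 1 in one group. Each is binomial with mean $m$. The selected input has on average $m$ examples with output 0, as is seen by conditioning on all examples with output 1. Hence

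$$t=c_0-\frac dn\Big(E\max_gK_g-m\Big). \tag{22}$$

Let $k=\lceil6\lambda m\rceil\le7\lambda m$, and note that $8m\le n$. A binomial variable with $n$ trials and integer mean $m+k$ is at least $m+k$ with probability at least $1/2$. Its relative entropy with respect to $K_1$ is at most $2k^2/m$. The data processing inequality gives

$$\Pr(K_1\ge m+k)\ge\tfrac14e^{-4k^2/m}\ge\tfrac14e^{-196\lambda^2m}\ge3/G.$$

By negative association, $\max_gK_g\ge m+k$ with probability at least $1-e^{-3}$. Also $E(m-K_1)_+\le\sqrt m/2\le\lambda m/2$. Therefore

$$E\max_gK_g-m\ge6(1-e^{-3})\lambda m-\lambda m/2\ge5\lambda m.$$

By (22), $t\le\tau$ and $c_0-t-\lambda s\ge\lambda md/n\ge d(\log x)/(800\lambda n)$. $\square$

## 5 Application

The threshold in Theorem 3 depends on the unknown distribution, and the vote uses every subsample. The following procedure avoids both difficulties. It uses $4n$ examples and needs no knowledge of $d$, $t$, $s$, or the confidence level.

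1. Build $n$ voters independently. For each, choose $N$ uniformly from $\{2n+1,\dots,3n\}$ and run the learner on a subsample of $Z_1,\dots,Z_{N-1}$.
2. Let $v(x)$ be the fraction of the voters that predict 1 at $x$.
3. Return $1\{v>\hat\theta\}$, where $\hat\theta\in[0,1]$ minimizes the number of errors on $Z_{3n+1},\dots,Z_{4n}$.

Let $\mathrm{err}$ be the probability that the returned classifier misclassifies a new example. Let $\hat t$ and $\hat s$ be the averages of $t_N$ and $s_N$ over $N=2n+1,\dots,3n$. They are determined by the data and the learner, and $E\hat t=t$ and $E\hat s\le s$.

**Theorem 5:** Fix $\tau\ge0$ and $0<\delta<1$, and let $\ell=\log(e/\delta)$. With probability at least $1-\delta$, either $\hat t>\tau$ or, for all $0<\lambda\le1$,

$$\mathrm{err}\le\hat t+\min\Big\{\lambda\hat s+CR(\lambda,\tau),\ C\sqrt{\frac{\tau d}n}\Big\}+C\sqrt{\frac{\tau\ell}n}+C\,\frac{d+\ell}n. \tag{23}$$

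*Proof:* Put $u=C_0(\tau+(d+\ell)/n)$, $\Delta=\sqrt{u\ell/n}$, and $\eta=\sqrt{\ell/(nu)}$. The constant $C_0\ge1$ will be chosen later, and until then the constants $C$ do not depend on it. Note that $\eta\le1$.

Let $\hat\nu$ be the average of the $\hat\nu_N$. Let $\nu_N$ be the distribution of $|v_{N-1}(X)-Y|$ for a new example, given the data, and let $\nu$ be the average of the $\nu_N$. Write $\Psi_{\hat\nu}$ and $\Psi_\nu$ for the profiles.

*Step 1: From the data to new examples.* This step uses the forward and reverse martingales of Aden-Ali *et al.* (2023). Fix $g:[0,1]\to[0,1]$, and let $\xi_N=g(q_{N,N})$. Given $Z_1,\dots,Z_{N-1}$, the mean of $\xi_N$ is $\nu_N(g)$.

Let $\mathcal G_N$ be generated by the multiset $\{Z_1,\dots,Z_N\}$ and by $Z_{N+1},\dots,Z_{3n}$. These $\sigma$-fields grow as $N$ decreases. The variable $\xi_N$ is $\mathcal G_{N-1}$-measurable, and its mean given $\mathcal G_N$ is $\hat\nu_N(g)$.

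A variable $\xi\in[0,1]$ with mean $m$ satisfies $Ee^{\eta\xi}\le e^{(\eta+\eta^2)m}$ and $Ee^{-\eta\xi}\le e^{-(\eta-\eta^2/2)m}$. Apply Markov's inequality to the resulting supermartingales, one in each direction. With probability at least $1-2e^{-x}$,

$$(1-\eta/2)\,n\nu(g)-x/\eta\le\sum_N\xi_N\le(1+\eta)\,n\hat\nu(g)+x/\eta.$$

On this event,

$$\nu(g)\le(1+3\eta)\hat\nu(g)+\frac{4x}{\eta n}. \tag{24}$$

For each dyadic interval $I\subseteq[0,1]$ of length $2^{-j}$, apply (24) to $g_I(q)=2^j\int_I1\{q>r\}\,dr$, with $x=\ell+j+3$. The failure probabilities sum to less than $\delta/4$.

Up to a null set, every interval $(a,1]$ is a disjoint union of dyadic intervals, with at most one of each length. For this decomposition, $(q-a)_+=\sum_I|I|\,g_I(q)$. Also $\sum_{j\ge0}2^{-j}(\ell+j+3)\le10\ell$. Hence, for all $a$ at once,

$$\nu\big((q-a)_+\big)\le(1+3\eta)\,\hat\nu\big((q-a)_+\big)+40\Delta.$$

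By (4) and the trivial bound $\Psi_{\hat\nu}(2u)\le2u$,

$$\Psi_\nu(2u)\le\Psi_{\hat\nu}(2u)+46\Delta. \tag{25}$$

*Step 2: The actual voters.* Let $\bar v$ be the average of the $v_{N-1}$. Since $Y$ is boolean, $|\bar v(X)-Y|$ is the average of the $|v_{N-1}(X)-Y|$. By (4) and the convexity of $(q-a)_+$, its profile is at most $\Psi_\nu$.

Given the data, $v$ is an average of $n$ independent boolean functions with mean $\bar v$. The norm $\|v-\bar v\|_{L^2(P)}$ has mean at most $1/(2\sqrt n)$, and changing one voter changes it by at most $1/n$. By the bounded differences inequality, it is at most $C\sqrt{\ell/n}$ with probability at least $1-\delta/4$.

Let $\Psi_v$ be the profile of $|v(X)-Y|$. A weight of mass at most $2u$ has $L^2$ norm at most $\sqrt{2u}$. The Cauchy–Schwarz inequality and (25) give

$$\Psi_v(2u)\le\Psi_{\hat\nu}(2u)+C\Delta. \tag{26}$$

Suppose $\hat t\le\tau$. By (16), the right side of (26) is at most $\tau+C\sqrt{u(d+\ell)/n}$. This is at most $u/2$ when $C_0$ is large. Let $f(\theta)$ be the error probability of $1\{v>\theta\}$. Lemma 3 provides $\theta_0$ with

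$$f(\theta_0)\le\Psi_v(2u)\le u/2. \tag{27}$$

*Step 3: The chosen threshold.* Condition on the first $3n$ examples and the voters. Let $\hat f(\theta)$ be the error rate on the last $n$ examples. For the analysis only, retain each of these examples with probability $w_y$, where $y$ is its output and $w_y$ is the weight in the proof of Lemma 3.

The number retained from class $y$ is binomial, with mean $nE w_y\le nu$. Since $nu\ge\ell$, Bernstein's inequality puts it within $Cn\Delta$ of its mean, and so below $Cnu$.

Given their number, the retained examples are independent and identically distributed. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function from $m$ observations has uniform error greater than $x/\sqrt m$ with probability at most $2e^{-2x^2}$. Apply it to the retained values of $q$. By (18), the number retained in $F_y(\theta)$ is at least $n\min\{\Pr(F_y(\theta)),u\}-Cn\Delta$, for every $\theta$.

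Add the two classes, and apply Bernstein's inequality once more at $\theta_0$. With probability at least $1-\delta/2$,

$$\hat f(\theta)\ge\min\{f(\theta),u\}-C\Delta\ \text{ for all }\theta,\qquad\hat f(\theta_0)\le f(\theta_0)+C\Delta.$$

Since $\hat f(\hat\theta)\le\hat f(\theta_0)$, we have $\min\{\mathrm{err},u\}\le f(\theta_0)+C\Delta$. Because $\Delta\le u/\sqrt{C_0}$, we may now fix $C_0$ so that the right side is less than $u$. Then (26) and (27) give

$$\mathrm{err}\le\Psi_{\hat\nu}(2u)+C\Delta.$$

Finally, apply (16). The inequality $\log(1+x)\le x$ gives $R(\lambda,2u)\le CR(\lambda,\tau)+\ell/n$. Substituting the value of $u$ in the square roots yields (23). $\square$

The last theorem specializes this result to learners that maximize accuracy on the training set.

**Theorem 6:** Suppose the learner minimizes training error over $H$. Let $L^*$ be the infimum of the error probabilities of the models in $H$. With probability at least $1-\delta$,

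$$\mathrm{err}\le L^*+C\sqrt{\frac{L^*(d+\ell)}n}+C\,\frac{d+\ell}n. \tag{28}$$

*Proof:* Fix $h^*\in H$ with error probability at most $L^*+1/n$. On every subsample the learner does at least as well as $h^*$. Thus $t_N$ is at most the error rate of $h^*$ on $Z_1,\dots,Z_N$. It follows that $\hat t$ is at most a weighted average of the independent error indicators of $h^*$, with weights at most $1/(2n)$. By Bernstein's inequality, with probability at least $1-\delta/2$,

$$\hat t\le\tau:=L^*+C\sqrt{L^*\ell/n}+C\ell/n.$$

Apply Theorem 5 with this $\tau$ and with $\delta/2$. $\square$

## 6 Related Work

The definitions and the question come from Turney (2002), who also proposes adjusting the threshold of a vote. His voters are neighboring examples, while the voters here are models. With identical inputs, (1) needs no remainder, and Theorem 1 is the better bound when $s$ is more than twice the remainder in (12). With new inputs, (1) is unavailable.

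Sun *et al.* (2016) study the same instability on new inputs for nearest neighbor rules. Johnson and Zhang (2023) bound $c-t$ using related measures together with the mutual information between the data and the model. Uniform stability (Bousquet & Elisseeff, 2002; Nguyen-Cung & Nguyen, 2026) is a different condition, which limits the worst-case effect of replacing one example.

Taking $w=1$ in (6) gives $c\le t+\lambda s+CR(\lambda,1)$, which is what standard localization yields. Bousquet and Zhivotovskiy (2021) obtain a remainder of this kind for learning with abstention. Theorems 1 and 3 replace $R(\lambda,1)$ by $R(\lambda,t)$. Together with Theorem 2, they show that a single model permits this for a fixed $\lambda$ exactly when $\lambda\ge1/2$, and that a vote permits it for every $\lambda$.

The closest predecessor of Theorem 1 is due to Aden-Ali *et al.* (2024). They show that two independent consistent models err together with expected probability $O(d/n)$. This is the case $t=0$ of Theorem 1 under random sampling. The idea of applying VC bounds on level sets of $q$ is theirs. Optimal voting in the noise-free case is also studied by Hanneke (2016), Larsen (2023), and Rawal and Zhivotovskiy (2026). Voting over resampled training sets is Breiman's (1996) bagging.

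The rate (28) matches the lower bounds in Devroye *et al.* (1996). Hanneke *et al.* (2024) show that learners confined to $H$ can lose a factor $\sqrt{\log(1/L^*)}$ in the middle term. They attain (28) with an additional polylogarithmic factor in the last term. Asilis *et al.* (2025) attain it with $2.1L^*$ in place of the leading $L^*$.

Mathiasen *et al.* (2026) attain (28) with a specially constructed learner, so the rate itself is not claimed here. [2] As I recall it, their construction also averages over initial segments of the data and selects a final threshold on held-out examples. Theorem 5 goes further in three ways. It applies to an arbitrary learner, with that learner's own training error as the leading term. Its classifier is a threshold vote of $n$ runs of that learner. And its dependence on $d$ improves with stability, at the rate shown to be optimal by Theorem 4.

## 7 Future Work

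The bounds are informative only when $n$ is larger than $d$. Theorem 2(a) shows that this cannot be avoided for learners in general. For particular learners of large dimension, such as nearest neighbor rules with many neighbors, a smaller quantity may be able to replace $d$.

Lemma 3 uses the fact that, with two classes, the errors within each class are nested as the threshold moves. I do not know the right replacement when there are many classes. It is also not settled here whether Theorem 5 holds when all voters draw from the same initial segment of the data.

## 8 Conclusion

Cross-validation error is still controlled by accuracy and stability when the testing inputs are new. For a single model, half of the instability suffices, together with a remainder of order $(d/n)\log(e+nt/d)$. Voting with an adjustable threshold lowers the coefficient of instability to any desired value, and the resulting trade-off is optimal up to constant factors.

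## Notes

1. Turney's Theorem 1 states that a new input is absent from the training set with probability at most $(1-2^{-r})^n$. This would suggest an exponentially small remainder, but the bound fails for some nonuniform distributions. With $r=1$ and input probabilities $1/n$ and $1-1/n$, the probability is at least $1/(4n)$, which exceeds $2^{-n}$ for $n\ge5$.

2. The 2026 preprints of Mathiasen *et al.* and of Rawal and Zhivotovskiy are described from memory. No proof here depends on them.

## Appendix: List of Symbols

| Symbol | Meaning |
|---|---|
| $c,\ t,\ s$ | expected cross-validation error, training error, and instability |
| $n$ | number of examples given to one run of the learner |
| $d$ | bound on the VC dimension of the learner's models |
| $q$ | probability that the learner misclassifies a given example |
| $\Psi(u)$ | error profile, equation (4) |
| $\lambda$ | coefficient of instability |
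| $R(\lambda,u)$ | remainder, equation (3) |
| $v_N$ | fraction of votes for 1, over subsamples of the first $N$ examples |
| $\theta$ | voting threshold |
| $q_{N,i},\ t_N,\ s_N$ | versions of $q$, $t$, and $s$ computed from the first $N$ examples |
| $\hat t,\ \hat s$ | averages of $t_N$ and $s_N$ over $N=2n+1,\dots,3n$ |
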